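\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\im}{\mathrm i}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\Res}{Res}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Feedback Extracted from Exact Moment Relaxations\\ Can Fail in Closed Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the polynomial control laws extracted from the moment matrices of occupation measure relaxations become optimal when they are run as feedback.
We show that they need not.
The example is a single integrator with a time-varying quadratic cost that is strictly convex in the input.
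Its relaxations are exact, and the moment matrices of its optimal trajectory are invertible.
Along that trajectory, the law of degree $k$ extracted from these moments has error at most $\exp(-\frac12k^2\log k+O(k^2))$.
We determine its asymptotics off the trajectory: the feedback gain is a factor of size $\exp((0.262\ldots+o(1))k^2)$ times a theta function, whose phase follows an irrational rotation in $k$.
On the unit horizon, the clipped feedback therefore converges to the optimal control along a set of degrees of density $0.470\ldots$, and to the control that \emph{maximizes} the cost along another set of the same density.
For almost every member of a four-parameter family of scalar systems with sign-changing input gain, no subsequence of these laws is asymptotically optimal.
\end{abstract}

\section{Introduction}

Occupation measures turn a nonlinear optimal control problem into a linear program \cite{vinter}.
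For polynomial data, a hierarchy of Semi-Definite Programs (SDPs) in the moments of these measures gives converging lower bounds on the optimal cost \cite{lhpt}.

A controller can be read from the same moments by solving one linear system, whose matrix is a moment matrix.
Majumdar, Vasudevan, Tobenkin and Tedrake \cite{majumdar} developed this extraction for reachability problems.
Zhao, Mohan and Vasudevan \cite{zhao} brought it to optimal control from a single initial state, and it has since been used for discrete-time systems \cite{han} and partial differential equations \cite{pde}.
The output is a polynomial $u_k(t,x)$ of degree $k$.
The guarantee in \cite{majumdar,zhao} is that a subsequence of these polynomials converges weakly when integrated against the computed occupation measures.

In simulation, however, $u_k$ is evaluated on the trajectory that it generates itself.
The distinction matters most in the setting of \cite{zhao}, where the optimal measure lives on one curve and the dependence of $u_k$ on the state is an extrapolation.
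Korda, Henrion and Jones \cite{korda14} leave stronger convergence open, and warn that a fit weighted by the occupation measure is likely to perform poorly in closed loop.
Khattabi, Tacchi-B\'enard and Olaru \cite[Remark~5]{khattabi} point out that a single initial state makes the moment matrix ill-conditioned, and they spread the initial state over a box.
Closed-loop guarantees exist for other constructions, based on densities \cite{korda16} or on approximate value functions \cite{jones}.
In imitation learning, a small regression error is known to be compatible with instability when finitely many demonstrations leave the policy undetermined \cite{tu,simchowitz}.
None of these works decides what happens on a fixed horizon when the moments are exact, the linear system has a unique solution, and $k\to\infty$.

We answer this question negatively, in three steps.
First, for a problem with optimal trajectory $\log(1+t)$, we find the asymptotics of $u_k$ off that trajectory (Theorem~\ref{thm:asym}).
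Second, for the single integrator with $\log(1+T)<11.73\ldots$, where $T$ is the horizon, we show that the clipped feedback tends to the best control along one set of degrees and to the worst along another, and we compute their densities (Theorems~\ref{thm:loop} and~\ref{thm:density}).
Third, for almost every system in a family with sign-changing input gain, we show that passing to a subsequence does not help (Theorem~\ref{thm:all}).
The laws concerned are those that the rule of \cite{zhao} produces from the true optimal moments, which solve every relaxation.
For the single integrator, they are also produced by \emph{every} solution of every relaxation of order greater than $k$.
The results are consistent with the weak convergence stated in \cite{majumdar,zhao}, and show that it has no closed-loop counterpart.

The analysis belongs to Hermite--Pad\'e approximation of exponentials, and starts from Hermite's classical contour integral.
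Asymptotics are known for a fixed number of exponentials \cite{wielonsky} and for rational interpolation at arbitrary real nodes \cite{bsw}.
Coman and Poletsky \cite{coman} determined how large a polynomial that is bounded on the exponential curve can be nearby.
Here the number of exponentials grows with $k$, the nodes are not explicit, and we need the sign of the polynomial as well as its size.

Section~\ref{sec:prelim} introduces the problems and proves that their relaxations are exact.
Section~\ref{sec:asym} derives the asymptotic formula, Section~\ref{sec:loop} applies it to the closed loop, and Section~\ref{sec:ex} treats the two families of examples.

\section{Preliminaries}\label{sec:prelim}

This section sets up the control problems and identifies the law extracted from their relaxations.

\subsection{Notation}

We write $\R_k[t,x]$ for the polynomials of total degree at most $k$, and $\sat(u)=\max\{-1,\min\{1,u\}\}$.
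Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may change from line to line.
They may depend on the problem data and on any compact set or threshold that has been fixed, but never on $k$.
A half-integer is an element of $\Z+\frac12$.
A set $A$ of integers has density $d$ if $|A\cap[1,n]|/n\to d$.

\subsection{Problem Formulation}

Fix $T>0$ and put $\ell=\log(1+T)$.
Let $g\in\R[t]$ satisfy $g(-1)=1$, so that $f=(1-g)/(1+t)$ is a polynomial.
Let $r=(1+t)u-1$, and consider
\begin{equation}\tag{$OCP$}
\inf\int_0^T r(t,u(t))^2\,dt\quad\text{s.t.}\quad
\dot x=f(t)+g(t)u,\quad x(0)=0,\quad |u|\le1,\quad x(t)\in X,\quad x(T)\in X_T.
\end{equation}
Here $X_T=\{x:-(x-\ell)^2\ge0\}$ and $X=\{x:B^2-x^2\ge0\}$, with $B=T\max_{[0,T]}(|f|+|g|)$.
Every trajectory with $|u|\le1$ stays in $X$.
The main case is the single integrator, $g\equiv1$ and $f\equiv0$.

We have the identities
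\begin{equation}\label{eq:id}
(1+t)(f+gu)=1+gr,\qquad u-(f+gu)=fr.
\end{equation}
By the first, for every $g$ the optimal cost is $0$ and the unique optimal pair is
\[
u^*(t)=\frac1{1+t},\qquad x^*(t)=\log(1+t).
\]
All assumptions of \cite{zhao} hold: the data are polynomial, the sets are compact, the cost is convex in $u$, the optimal pair is unique, and $g\ne0$ almost everywhere.

\subsection{Relaxations and Control Extraction}

For $k\ge2$, the unknowns of the relaxation $(P_k)$ of \cite{zhao} are linear functionals $L_\mu$ on $\R_{2k}[t,x,u]$, $L_T$ on $\R_{2k}[x]$, and $L_+,L_-,\hat L$ on $\R_{2k}[t,x]$.
Let $L_\gamma$ be the restriction of $L_\mu$ to $\R_{2k}[t,x]$.
The program minimizes $L_\mu(r^2)$ subject to $L_++L_-+\hat L=L_\gamma$ and
\begin{align}
L_\mu\big(v_t+(f+gu)v_x\big)&=L_T(v(T,\cdot))-v(0,0),\label{eq:liou}\\
(L_+-L_-)(gv_x)&=L_\mu(guv_x)\label{eq:split}
\end{align}
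for all $v\in\R_{2k-\deg g}[t,x]$.
All moment matrices must be positive semidefinite.
So must the localizing matrices of $-(x-\ell)^2$ for $L_T$, of $t(T-t)$ and $B^2-x^2$ for the other functionals, and of $1-u^2$ for $L_\mu$.
The extracted law is a polynomial $u_k\in\R_k[t,x]$ with
\begin{equation}\label{eq:extract}
L_\gamma(u_kq)=(L_+-L_-)(q)\qquad\text{for all }q\in\R_k[t,x].
\end{equation}
A variant, used in \cite{han,khattabi}, has $L_\mu(uq)$ on the right.

\begin{lem}\label{lem:exact}
Let $k\ge2$.
\begin{enumerate}[(i)]
\item The moments of $(x^*,u^*)$ solve $(P_k)$.
For them, Equation~\eqref{eq:extract} has a unique solution, which does not depend on $g$:
\begin{equation}\label{eq:ls}
u_k=\operatorname*{argmin}_{q\in\R_k[t,x]}\int_0^T\big(q(t,x^*(t))-u^*(t)\big)^2dt.
\end{equation}
\item Take any solution of $(P_n)$, where $2n\ge2k+1+\deg g$.
Then the variant of Equation~\eqref{eq:extract} has the unique solution~\eqref{eq:ls}.
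If $g\equiv1$, so does Equation~\eqref{eq:extract} itself.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $L_\mu$ integrate along $(t,x^*,u^*)$, let $L_T$ evaluate at $\ell$, and put $L_+(q)=L_\mu(uq)$, $L_-=0$ and $\hat L=L_\gamma-L_+$.
This point is feasible with cost $0$, while every feasible point has $L_\mu(r^2)\ge0$.
Equation~\eqref{eq:extract} is then the normal equation of~\eqref{eq:ls}.
Its matrix is positive definite because the functions $(1+t)^j\log^m(1+t)$ are linearly independent.

(ii) Suppose that $L_\mu(p^2)=0$ and $\deg p\le n$.
Then $L_\mu(pq)=0$ whenever $\deg q\le n$.
If $\deg p<n$, the localizing constraints give
\[
L_\mu(u^2p^2)\le L_\mu(p^2),\qquad L_\mu(x^2p^2)\le B^2L_\mu(p^2),\qquad L_\mu(t^2p^2)\le TL_\mu(tp^2),
\]
and the right sides vanish.
Induction from $p=r$ shows that $L_\mu(rq)=0$ for $\deg q\le2n-2$.
Likewise $L_T((x-\ell)^2p^2)=0$ for $\deg p<n$, and $v=1$ gives $L_T(1)=1$.
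Hence $L_T$ is evaluation at $\ell$.

Let $w\in\R_{2k}[t,x]$ and take $v=(1+t)w$ in~\eqref{eq:liou}.
By~\eqref{eq:id},
\[
L_\gamma\big(w+(1+t)w_t+w_x\big)=(1+T)w(T,\ell)-w(0,0).
\]
The operator on the left is triangular in the basis $(1+t)^jx^m$, with diagonal entries $j+1$.
So this equation determines $L_\gamma$ on $\R_{2k}[t,x]$.
Given $q\in\R_k[t,x]$, choose $v\in\R_{k+1}[t,x]$ with $v_x=q$.
Then $L_\mu(uq)=L_\mu((f+gu)v_x)$ by~\eqref{eq:id}, and this is determined by~\eqref{eq:liou}.
All these quantities therefore agree with those of part~(i).
If $g\equiv1$, Equation~\eqref{eq:split} gives $(L_+-L_-)(q)=L_\mu(uq)$.
\end{proof}

From now on $u_k$ is the polynomial~\eqref{eq:ls}.
We enforce the input constraint by clipping, as in \cite{majumdar}.
The closed-loop state, input and cost are
\begin{equation}\label{eq:loop}
\dot x_k=f+g\bar u_k,\quad x_k(0)=0,\qquad \bar u_k(t)=\sat u_k(t,x_k(t)),\qquad J_k=\int_0^Tr(t,\bar u_k(t))^2dt.
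\end{equation}

\begin{rem}
The terminal constraint is used only in Lemma~\ref{lem:exact}(ii), and $J_k$ carries no penalty for missing it.
All other results also hold with $X_T=X$, in which case every pair $(x_k,\bar u_k)$ is admissible.
\end{rem}

\section{Asymptotics of the Extracted Control Law}\label{sec:asym}

This section describes $u_k$ on and off the optimal trajectory.
We use the coordinates $s=\log(1+t)$ and $\xi=x-s$, and set
\[
E_k(s,\xi)=u_k(e^s-1,s+\xi)-e^{-s},\qquad R_k(s)=E_k(s,0).
\]
Thus $E_k=u_k-u^*$, and $R_k$ is the residual along the optimal trajectory.
Put
\[
N=\frac{(k+1)(k+2)}2,\qquad \omega(z)=(z+1)\prod_{j=0}^k(z-j)^{k+1-j},\qquad \varepsilon_k=\frac{|\omega'(-1)|}{N!}.
\]
Since $1\le|\omega'(-1)|\le(k+1)^N$, we have
\begin{equation}\label{eq:eps}
e^{-Ck^2\log k}\le\varepsilon_k\le e^{-\frac12k^2\log k+Ck^2}.
\end{equation}

Let $V$ be the span of the $N$ functions $s^me^{js}$ with $j,m\ge0$ and $j+m\le k$.
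The elements of $V-e^{-s}$ solve $\omega(d/ds)Q=0$, and $R_k$ is the one of least norm in $L^2([0,\ell],e^sds)$.
By Rolle's theorem, a nonzero solution of a constant coefficient equation of order $n+1$ with real characteristic roots has at most $n$ real zeros, counted with multiplicity.
Hence any $N$ distinct real nodes are the zeros of exactly one element of $V-e^{-s}$.

The residual $R_k$ changes sign at least $N$ times in $(0,\ell)$.
Otherwise, take a nonzero element of $V$ whose $N-1$ zeros are the sign changes together with points outside $[0,\ell]$.
Its product with $R_k$ has one sign, contrary to $R_k\perp V$.
So $R_k$ has exactly $N$ real zeros $0<s_1<\dots<s_N<\ell$.
Since $R_k(s)\sim-e^{-s}$ as $s\to-\infty$,
\begin{equation}\label{eq:neg}
R_k(s)<0\qquad\text{for }s<s_1.
\end{equation}

\subsection{Exponential Sums with Prescribed Zeros}

We do not know the zeros of $R_k$, so the first two lemmas are uniform over all nodes.

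\begin{lem}\label{lem:hciz}
Let $\lambda_0,\dots,\lambda_n\in[-1,k]$ have mean $\bar\lambda$.
Let $Q$ be a nonzero real solution of $\prod_j(d/ds-\lambda_j)Q=0$ that vanishes at distinct real points $s_1,\dots,s_n$.
Then $Q$ is a constant multiple of $H(s)\prod_l(s-s_l)$, where $H(s)=\int e^{s\lambda}d\nu(\lambda)$ for a probability measure $\nu$ on $[-1,k]$, and
\[
\Big|\frac{H'(s)}{H(s)}-\bar\lambda\Big|\le\frac{k^2}{n+1}\max_l|s-s_l|\qquad(s\in\R).
\]
\end{lem}

\begin{proof}
Let $Y=U\operatorname{diag}(\lambda_j)U^*$, with $U$ a Haar distributed unitary matrix of size $n+1$.
The Harish-Chandra--Itzykson--Zuber formula \cite{hc,iz} states that
\[
\det(e^{\lambda_js_l})_{j,l=0}^n=c_n\,\Delta(\lambda)\Delta(s)\,\mathbb E\exp\Big(\sum_{l=0}^ns_lY_{ll}\Big),
\]
where $\Delta$ is the Vandermonde determinant and $c_n>0$.
After division by $\Delta(\lambda)$, the left side is a determinant of divided differences in $\lambda$.
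It extends to repeated $\lambda_j$, and it solves the differential equation in $s=s_0$.
A solution with $n$ given zeros is unique up to a factor.
This gives the representation, with $\nu$ the law of $Y_{00}$ under the weight $\exp(\sum_{l\ge1}s_lY_{ll})$.

The estimate is an integration by parts of Schwinger--Dyson type.
Let $\langle\cdot\rangle$ be the average under the weight $\exp(\sum_{l\ge0}s_lY_{ll})$, so that $H'/H=\langle Y_{00}\rangle$.
Conjugate $Y$ by an independent Haar unitary on the coordinates $0$ and $l$.
This preserves the unweighted law of $Y$, the sum $Y_{00}+Y_{ll}$, and the other diagonal entries.
If $2d$ is the eigenvalue gap of the $2\times2$ block, then $y=(Y_{00}-Y_{ll})/2$ becomes uniform on $[-d,d]$, and $|Y_{0l}|^2=d^2-y^2$.
The weight is proportional to $e^{(s-s_l)y}$.
Integrating the derivative of $(d^2-y^2)e^{(s-s_l)y}$ over $[-d,d]$ gives
\[
\langle Y_{00}-Y_{ll}\rangle=(s-s_l)\langle|Y_{0l}|^2\rangle.
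\]
Now sum over $l$, using $\operatorname{tr}Y=(n+1)\bar\lambda$ and $\sum_l|Y_{0l}|^2\le\|Y\|^2\le k^2$.
\end{proof}

Below, $\lambda_0,\dots,\lambda_N$ are the roots of $\omega$ and $\bar\lambda$ is their mean.
The next lemma says that, near its poles, the Laplace transform of an interpolation error depends on the nodes essentially only through their mean.

\begin{lem}\label{lem:phi}
Let $Q\in V-e^{-s}$ vanish at distinct points $s_1,\dots,s_N\in[0,\ell]$ with mean $\bar s$.
Define the real polynomial $\Phi$ by
\[
\int_0^\infty e^{-zy}Q(\bar s+y)\,dy=\frac{\Phi(z)}{\omega(z)}\qquad(\re z>k).
\]
For all large $k$, uniformly in the nodes:
\begin{enumerate}[(i)]
\item $Q(s)=A\,e^{\bar\lambda(s-\bar s)}\psi(s-\bar s)\prod_l(s-s_l)$ with $|A|\asymp\varepsilon_k$.
The function $\psi$ is entire, $\psi=O(1)$ on compact subsets of $\C$, and $\psi\ge c$ on compact subsets of $\R$.
\item $\Phi(-1)=-e^{-\bar s}\omega'(-1)$. On the disc $|z|\le5k$, $\Phi$ has no zeros and $\Phi'/\Phi=O(1/k)$.
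\end{enumerate}
\end{lem}

\begin{proof}
Put $\psi(y)=e^{-\bar\lambda y}H(\bar s+y)/H(\bar s)$.
Since $k^2\le2(N+1)$, Lemma~\ref{lem:hciz} gives $|\log\psi(y)|\le y^2+2\ell|y|$ for real $y$.
For complex $y$ we have $|\psi(y)|\le\psi(\re y)\le e^{(k+1)|y|}$.
This proves (i), apart from the size of $A$.
The value of $\Phi(-1)$ comes from the residue at $-1$.

\emph{A saddle point estimate.}
Write $y_l=s_l-\bar s$ and
\[
\chi(v,w)=-v+\frac1N\sum_l\log(v-wy_l).
\]
For $|v-1|<3/4$ and small $w$, this function is analytic and bounded uniformly in $k$ and the nodes, and $\chi(v,0)=-v+\log v$.
So there is $\epsilon=\epsilon(\ell)>0$ such that, for $|w|\le2\epsilon$, $\chi(\cdot,w)$ has an analytic critical point $v_*(w)=1+O(w)$, and the derivative of $w/v_*(w)$ is within $1/2$ of $1$.
Put
\[
\varphi(w)=\chi(v_*(w),w),\qquad a(w)=\big(-\chi_{vv}(v_*(w),w)\big)^{-1/2}=1+O(w).
\]
Then $\varphi(0)=-1$ and $\varphi'(0)=-\frac1N\sum y_l=0$.

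Let $\epsilon\le|w|\le2\epsilon$ and $z=\bar\lambda+Nw$.
For large $k$, every $e^{-(z-\lambda_j)y}$ decays along the ray $y=\tau v_*/w$, $\tau>0$.
Termwise integration along this ray gives
\[
\frac{\Phi(z)}{\omega(z)}=Aw^{-N-1}\int_0^{v_*\infty}e^{-Nv}\prod_l(v-wy_l)\,\psi(v/w)\,dv.
\]
Set $v=\tau v_*$.
For $|\tau-1|\le1/2$, the second $\tau$-derivative of $\chi$ is $-\tau^{-2}+O(\epsilon)$, so $\re(\chi-\varphi)\le-c(\tau-1)^2$.
There $\psi(v/w)$ and its derivative are bounded.
For $|\tau-1|\ge1/2$,
\[
\re(\chi-\varphi)\le1-\tau+\log(\tau+C\epsilon)+C\epsilon(1+\tau)\le-c(1+\tau)
\]
if $\epsilon$ was chosen small enough, while $|\psi(v/w)|\le e^{O(k\tau)}$ and $k=o(N)$.
Laplace's method therefore shows that the integral is
\[
\sqrt{2\pi/N}\,e^{N\varphi(w)}a(w)\big(\psi(v_*(w)/w)+o(1)\big),
\]
uniformly on the annulus.
Also $\omega(z)=(Nw)^{N+1}e^{\Lambda(w)}$ with
\[
\Lambda(w)=\sum_j\log\Big(1-\frac{\lambda_j-\bar\lambda}{Nw}\Big)=O(1),
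\]
because the linear terms cancel and $\sum(\lambda_j-\bar\lambda)^2=O(N^2)$.
Consequently
\[
\Psi(w):=\frac{\Phi(\bar\lambda+Nw)}{A\sqrt{2\pi N}\,N^Ne^{N\varphi(w)}a(w)}
=e^{\Lambda(w)}\psi(v_*(w)/w)+o(1)\qquad(\epsilon\le|w|\le2\epsilon).
\]
The function $\Psi$ is analytic on the whole disc $|w|\le2\epsilon$, so it is $O(1)$ there.

\emph{Absence of zeros.}
We claim that $|\Psi|\ge c$ on $|w|\le\epsilon$.
If not, take degrees $k\to\infty$ and nodes for which the minimum tends to $0$.
By Montel's theorem we may assume that $\Psi,\Lambda,\psi,v_*$ converge locally uniformly.
On the open annulus the limits satisfy
\[
\Psi_\infty(w)=e^{\Lambda_\infty(w)}\psi_\infty(v_\infty(w)/w).
\]
Here $\psi_\infty$ is entire and $\psi_\infty(0)=1$, so the annulus contains a circle about $0$ on which neither side vanishes.
The map $w/v_\infty(w)$ is injective on the disc and fixes $0$.
Hence $v_\infty(w)/w$ sends this circle to a \emph{negatively} oriented Jordan curve.
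By the argument principle, the right side has winding number at most $0$.
The winding number of the left side counts the zeros of $\Psi_\infty$ inside the circle.
So there are none, which contradicts the choice of the sequence.

Cauchy's estimate now gives $\Psi'/\Psi=O(1)$ for $|w|\le\epsilon/2$.
If $|z|\le5k$, then $w=O(1/k)$ and
\[
\Phi'(z)/\Phi(z)=\varphi'(w)+O(1/N)=O(1/k).
\]
Finally, $|\Psi(0)|\asymp1$ and Stirling's formula give $|A|N!\asymp|\Phi(\bar\lambda)|\asymp|\Phi(-1)|\asymp|\omega'(-1)|$.
\end{proof}

The least squares property enters only through the following estimates:

\begin{lem}\label{lem:nodes}
The zeros of $R_k$ satisfy $\bar s=\ell/2+O(1/k)$ and $s_1\ge e^{-Ck}$.
\end{lem}

\begin{proof}
Let $\|\cdot\|$ be the maximum norm on $[0,\ell]$.
By Markov's inequality, a polynomial $q$ of degree at most $N$ has $|q|\ge\|q\|/2$ on a subinterval of length $c/N^2$.

Let $\Pi=\prod_l(s-s_l)$.
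Compare $R_k$ with the element of $V-e^{-s}$ that vanishes at the Chebyshev nodes of $[0,\ell]$.
Minimality and Lemma~\ref{lem:phi}(i) give $\|\Pi\|\le e^{Ck}(\ell/4)^N$.
The polynomial
\[
P(w)=(4w/\ell)^N\,\Pi\Big(\frac\ell2+\frac\ell4\Big(w+\frac1w\Big)\Big)=\prod_l\Big(1-\frac4\ell\Big(s_l-\frac\ell2\Big)w+w^2\Big)
\]
has its zeros on the unit circle.
It satisfies $P(0)=1$ and $|P|\le e^{Ck}$ on the unit disc.
The Borel--Carath\'eodory inequality for $\log P$ gives $\frac4\ell N|\bar s-\ell/2|=|P'(0)|=O(k)$.

Next let $Q\in V\setminus\{0\}$ vanish at $s_2,\dots,s_N$, and put $q=\prod_{l\ge2}(s-s_l)$.
By Lemma~\ref{lem:hciz}, the relation $R_k\perp Q$ reads $\int_0^\ell(s-s_1)q^2h\,ds=0$, where $h>0$ and $\max h\le e^{Ck}\min h$.
Therefore
\[
cN^{-4}\|q\|^2\min h\le\int_0^\ell|s-s_1|q^2h\,ds=2\int_0^{s_1}(s_1-s)q^2h\,ds\le s_1^2\|q\|^2\max h.\qedhere
\]
\end{proof}

\subsection{The Feedback Gain}

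Let $W(y)=1+(1-y)\log\frac y{1-y}$, and let $\beta$ be its zero in $(0,1)$.
For $v=\beta/(1-\beta)$, the equation $W(\beta)=0$ reads $ve^{1+v}=1$.
So $\beta=0.2178\ldots$ is unique.
It is irrational, because $e^{1+v}$ is irrational for rational $v>0$.
Define
\[
\kappa=W'(\beta)=\frac1{\beta(1-\beta)}=5.869\ldots,\qquad
b_k=\beta(k+1)-\frac{1-\beta}2+\frac{\log2}\kappa,\qquad
\alpha_k=b_k+\iota_k-\frac\ell{2\kappa},
\]
where $\iota_k=1$ for even $k$ and $\iota_k=0$ for odd $k$.
The limiting profile of the gain is built from a theta function:
\[
\vartheta(y)=\sum_{z\in\Z+1/2}\cos\Big(\frac{\pi z}2\Big)e^{-\kappa(z-y)^2/2},\qquad
\Theta_k(s)=e^{(s-\ell/2)^2/(2\kappa)}\,\vartheta\Big(\alpha_k+\frac s\kappa\Big).
\]

\begin{lem}\label{lem:theta}
For real $y$, $\vartheta(y)$ has the same sign as $\cos(\pi y/2)$.
\end{lem}

\begin{proof}
The function $\vartheta$ is even and $\vartheta(y+2)=-\vartheta(y)$.
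So it suffices to show that $\vartheta(1-\eta)>0$ for $0<\eta\le1$.
Replacing $z$ by $1-z$ and pairing $\pm z$ gives
\[
\vartheta(1-\eta)=2e^{-\kappa\eta^2/2}\sum_{z>0}\sin(\pi z/2)\,d_z,\qquad d_z=e^{-\kappa z^2/2}\sinh(\kappa z\eta).
\]
We have $d_{z+2}/d_z\le\frac{z+2}ze^{2\kappa\eta-\kappa(2z+2)}\le5e^{-\kappa}<1$.
The sum thus splits into two alternating series, each with terms decreasing in modulus and a positive first term.
\end{proof}

We can now state the main estimate:

\begin{thm}\label{thm:asym}
Fix $T>0$.
On compact subsets of $\C$, $|R_k|\le e^{-\frac12k^2\log k+O(k^2)}$.
There are numbers $K_k>0$ with
\[
\frac{\log K_k}{k^2}\longrightarrow-\frac{1+\log\beta}2=0.262\ldots
\]
and entire functions $G_k$ such that
\begin{equation}\label{eq:asym}
E_k(s,\xi)=R_k(s)-K_ke^{b_ks}\,\xi\,G_k(s,\xi),\qquad
G_k(s,\xi)=\frac{\sinh(\xi/2)}{\xi/2}\,\Theta_k(s)+o(1),
\end{equation}
uniformly on compact subsets of $\C^2$.
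\end{thm}

\begin{proof}
The bound on $R_k$ follows from Lemma~\ref{lem:phi}(i) and~\eqref{eq:eps}.
Let $\Phi$ and $\bar s$ belong to $Q=R_k$.

\emph{Step 1: an exact formula.}
With $x=s+\xi$, write $E_k=\sum_{j=-1}^kp_j(x)e^{js}$ for polynomials $p_j$.
Then $R_k(x)=\sum_jp_j(x)e^{jx}$, and inversion of the Laplace transform gives
\[
p_j(x)e^{jx}=\Res_{w=j}\,e^{w(x-\bar s)}\frac{\Phi(w)}{\omega(w)}.
\]
Let $z$ range over the half-integers from $-\frac12$ to $k-\frac12$.
The sum of these residues over $j<z$ is $e^{z(x-\bar s)}\frac{\Phi(z)}{\omega(z)}I_z(x)$, where
\[
I_z(x)=\frac1{2\pi\im}\oint e^{(w-z)(x-\bar s)}\,\frac{\Phi(w)}{\Phi(z)}\,\frac{\omega(z)}{\omega(w)}\,dw
\]
is taken around the half disc $\{|w-z|\le4k,\ \re w\le z\}$.
Summation by parts in $E_k=\sum_je^{-j\xi}p_j(x)e^{jx}$ yields
\begin{equation}\label{eq:abel}
E_k(s,\xi)=e^{-k\xi}R_k(s+\xi)+2\sinh(\xi/2)\sum_ze^{z(s-\bar s)}\frac{\Phi(z)}{\omega(z)}I_z(s+\xi).
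\end{equation}

\emph{Step 2: the integrals.}
Keep $x$ in a compact set.
By Lemma~\ref{lem:phi}(ii), $\Phi(w)/\Phi(z)=O(1)$ on the contour.
On the arc, $|w-j|\ge2|z-j|$ for every root $j$, so the arc contributes $2^{-N}e^{O(k)}$.
On the diameter $w=z+\im y$ we have $|\omega(w)|\ge|\omega(z)|$.
Thus $|I_z|\le e^{Ck}$ for all $z$.

If $z\le k/2$, the root $z+\frac12$ has multiplicity at least $k/2$.
The integrand on the diameter is then at most $Ce^{C|y|}(1+4y^2)^{-k/4}$.
For large $k$, this is at most $Ce^{-ky^2/4}$ when $|y|\le1$, and at most $C5^{-k/8}$ when $1\le|y|\le4k$.
Hence $|I_z|\le C/\sqrt k$.

Suppose further that $z=\beta k+O(1)$.
Since $z$ is a half-integer, terms symmetric about $z$ cancel in $\sum_{j=0}^k(z-j)^{-1}$, and the sum is $\log\frac\beta{1-\beta}+O(1/k)$.
Therefore
\begin{align*}
(\log\omega)'(z)&=\frac1{z+1}+k+1+(k+1-z)\sum_{j=0}^k\frac1{z-j}=kW(\beta)+O(1)=O(1),\\
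(\log\omega)''(z)&=-\frac1{(z+1)^2}-\sum_{j=0}^k\frac{k+1-j}{(z-j)^2}=-\pi^2(1-\beta)k+o(k).
\end{align*}
The third derivative is $O(k)$ on the diameter.
Substituting $y=\eta/\sqrt k$ and using dominated convergence, we obtain
\begin{equation}\label{eq:I}
\sqrt k\,I_z(x)\longrightarrow I_\infty:=\frac1{2\pi}\int_\R e^{-\pi^2(1-\beta)\eta^2/2}d\eta>0.
\end{equation}

\emph{Step 3: the weights.}
The product defining $\omega$ telescopes:
\[
\varrho(z):=\Big|\frac{\omega(z+1)}{\omega(z)}\Big|=\frac{(z+2)(z+1)^k}{\prod_{j=0}^k|z-j|}=\frac{\pi(z+2)(z+1)^k}{\Gamma(z+1)\Gamma(k+1-z)}.
\]
For $z=\beta k+O(1)$, Stirling's formula gives
\[
\log\varrho(z)=(k+1)\,W\Big(\frac{z+1/2}{k+1}\Big)+\frac1{2\beta}-\log2+o(1)=\kappa\Big(z+\frac12-b_k\Big)+o(1).
\]
Let $z_0$ be a half-integer nearest to $b_k$.
For bounded $z-z_0$ it follows that
\begin{equation}\label{eq:gauss}
\Big|\frac{\omega(z_0)}{\omega(z)}\Big|=\exp\Big(-\frac\kappa2(z-b_k)^2+\frac\kappa2(z_0-b_k)^2+o(1)\Big).
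\end{equation}
For $z\le k/2$ and large $k$, Bernoulli's inequality gives
\[
\frac{\varrho(z+1)}{\varrho(z)}=\frac{z+3}{z+2}\Big(1+\frac1{z+1}\Big)^k\frac{k-z}{z+1}\ge\Big(1+\frac{2k}{k+2}\Big)\frac k{k+2}\ge2.
\]
Hence
\begin{equation}\label{eq:dom}
|\omega(z_0)/\omega(z)|\le e^{C|z-z_0|}\,2^{-(z-z_0)^2/2}\qquad(z\le k/2+2).
\end{equation}
For $z\ge k/2$, every $|z-j|$ with $0\le j\le k$ is at most $z$, so $\varrho(z)\ge1$.
Since $\beta<1/2$, this and~\eqref{eq:dom} give $|\omega(z_0)/\omega(z)|\le e^{-ck^2}$ for all $z>k/2$.

By Lemma~\ref{lem:phi}(ii), $\Phi/\omega$ is negative at $-\frac12$, and it changes sign at $j\in\{0,\dots,k\}$ exactly when $k+1-j$ is odd.
Thus
\begin{equation}\label{eq:sign}
\sgn\big(\Phi(z)/\omega(z)\big)=-\sqrt2\cos\big(\pi(z+\iota_k)/2\big).
\end{equation}

\emph{Step 4: summation.}
Define
\[
K_k=\sqrt{2/k}\;I_\infty\,\Big|\frac{\Phi(z_0)}{\omega(z_0)}\Big|\exp\Big(\frac\kappa2(z_0-b_k)^2-b_k\bar s\Big),
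\]
and divide the sum in~\eqref{eq:abel} by $-K_ke^{b_ks}$.
The terms with $z>k/2$ contribute $e^{-ck^2+O(k)}$.
The others have a summable majorant, by~\eqref{eq:dom} and Step~2.
For bounded $z-z_0$ we have $\Phi(z)/\Phi(z_0)\to1$.
By~\eqref{eq:I}, \eqref{eq:gauss} and~\eqref{eq:sign}, the quotient is
\[
\sum_{z\in\Z+1/2}\cos\Big(\frac{\pi(z+\iota_k)}2\Big)e^{-\kappa(z-b_k)^2/2+(z-b_k)(s-\bar s)}+o(1).
\]
Completing the square and using $\bar s\to\ell/2$ turns this into $\Theta_k(s)+o(1)$.
The entire function $(e^{-k\xi}R_k(s+\xi)-R_k(s))/\xi$ tends to $0$ locally uniformly, and still does after division by $K_ke^{b_ks}$.
This proves~\eqref{eq:asym}.

Finally, $\log K_k=\log|\omega'(-1)/\omega(z_0)|+O(k)$.
The function $y\mapsto\int_0^1(1-v)\log|y-v|\,dv$ has derivative $W$ on $(0,1)$, so Riemann sums give $k^{-2}\log K_k\to-\int_0^\beta W$.
Now
\[
\int_0^yW=\frac12\Big(\log y+y-(1-y)^2\log\frac y{1-y}\Big),
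\]
which equals $(1+\log\beta)/2$ at $y=\beta$.
\end{proof}

By Cauchy's estimates, Equation~\eqref{eq:asym} may be differentiated.
The derivatives of $G_k$ are bounded on compact sets, and the feedback gain is
\begin{equation}\label{eq:gain}
\partial_xu_k=\partial_\xi E_k=-K_ke^{b_ks}\big(\cosh(\xi/2)\,\Theta_k(s)+o(1)\big).
\end{equation}

\section{Closed-Loop Behavior}\label{sec:loop}

We now insert this formula into the closed loop.
The deviation $\xi(t)=x_k(t)-x^*(t)$ stays in $[-2B,2B]$ and satisfies
\begin{equation}\label{eq:dev}
\dot\xi=g(t)\Big(\sat\big(u^*(t)+E_k(s,\xi)\big)-u^*(t)\Big),\qquad\xi(0)=0.
\end{equation}
Put
\[
\Xi_k(s)=\cos\Big(\frac\pi2\Big(\alpha_k+\frac s\kappa\Big)\Big).
\]
By Lemma~\ref{lem:theta} and periodicity, $\pm\Xi_k(s)\ge\delta>0$ implies $\pm\Theta_k(s)\ge c(\delta)>0$.

\begin{thm}\label{thm:loop}
Let $g\equiv1$, and fix $0<T'\le T$ and $\delta>0$.
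The following hold for all sufficiently large $k$.
\begin{enumerate}[(i)]
\item If $\Xi_k\ge\delta$ on $[0,\ell]$, then $\max_{[0,T]}|\bar u_k-u^*|\le e^{-\frac12k^2\log k+O(k^2)}$.
\item If $\Xi_k\le-\delta$ on $[0,\log(1+T')]$, then $\bar u_k(t)=-1$ for all $t\in[e^{-k^2/4},T']$.
Without clipping, the closed-loop state leaves $X$ before time $e^{-k^2/4}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $d_k=\max_{[0,\ell]}(|R_k|+|R_k'|)$.
By Theorem~\ref{thm:asym} and Cauchy's estimate, $d_k\le e^{-\frac12k^2\log k+O(k^2)}$.
Since $G_k\ge c$, the function $E_k$ has the sign of $-\xi$ when $|\xi|>d_k/(cK_k)$.
Equation~\eqref{eq:dev} then gives $|\xi|\le d_k/(cK_k)$ at all times.
Along the trajectory we therefore have $|\partial_sE_k|\le e^{Ck}d_k$.

Let $y(t)=E_k(s,\xi(t))$, so that
\[
\dot y=\frac{\partial_sE_k}{1+t}+\partial_\xi E_k\cdot\big(\sat(u^*+y)-u^*\big).
\]
By~\eqref{eq:gain}, $\partial_\xi E_k<0$, so the second term never increases $|y|$.
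Hence $|\bar u_k-u^*|\le|y|\le(1+Te^{Ck})d_k$.

(ii) For $t\le T'$ and $-2B\le\xi\le0$, Theorem~\ref{thm:asym} gives
\[
E_k(s,\xi)\le R_k(s)-K|\xi|,\qquad K:=cK_k.
\]
Let $\tau=e^{-k^2/4}$.
By Lemma~\ref{lem:nodes}, $\tau<s_1/2$.
Equations~\eqref{eq:eps} and~\eqref{eq:neg} and Lemma~\ref{lem:phi}(i) show that, for $t\le\tau$,
\[
-R_k(s)\ge\varepsilon_ke^{-Ck}(s_1/2)^N\ge\eta:=e^{-Ck^3}.
\]
So on $[0,\tau]$ we have $\xi\le0$ and
\[
\frac d{dt}|\xi|\ge\min\{1,\eta+K|\xi|\}.
\]
It follows that $|\xi|$ reaches $3/K$ by time $(3+\log(1+1/\eta))/K=O(k^3/K_k)$, which is less than $\tau$.
Whenever $\xi\le-3/K$ and $t\le T'$, we have $u_k\le1+|R_k|-3\le-1$.
The input is then $-1$ and $\xi$ decreases, so this situation persists until $T'$.

Without clipping, $\frac d{dt}|\xi|\ge\eta+K|\xi|$ as long as $t\le\tau$ and the state is in $X$.
The state therefore leaves $X$ in time $O(k^3/K_k)$.
\end{proof}

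\begin{rem}
Part~(ii) involves no noise, no rounding and no error in the initial state.
The residual of the fit is itself the disturbance that the gain amplifies.
The moments do contain a good controller: restricting Equation~\eqref{eq:extract} to $\R_k[t]$ gives the Legendre partial sums of $u^*$, whose clipped cost tends to $0$.
\end{rem}

\section{Examples}\label{sec:ex}

We first count the good and bad degrees for the single integrator.
We then choose $g$ so that every large degree is bad.

\subsection{Single Integrator}

Since $r^2\le(2+t)^2$ for $|u|\le1$, with equality only at $u=-1$, the control $u\equiv-1$ is the unique maximizer of the cost among inputs with values in $[-1,1]$.
Its cost is $J_{\max}=\int_0^T(2+t)^2dt$.

\begin{thm}\label{thm:density}
Let $g\equiv1$.
\begin{enumerate}[(i)]
\item Let $0<T'\le T$, with $\ell'=\log(1+T')<2\kappa$.
Along a set of degrees of density $\frac12-\frac{\ell'}{4\kappa}$, we have $x_k(t)\to-t$ uniformly on $[0,T']$.
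In particular, $J_k$ does not tend to $0$ for any horizon $T$.
\item Let $\ell<2\kappa$.
Then $J_k\to0$ along a set of degrees of density $\frac12-\frac\ell{4\kappa}$, and $J_k\to J_{\max}$ along another set of the same density.
\end{enumerate}
\end{thm}

\begin{proof}
On each parity class of $k$, the sequence $\alpha_k$ is an arithmetic progression with irrational step $2\beta$.
It is therefore equidistributed modulo $4$.
We have $\Xi_k<0$ on $[0,\ell']$ exactly when $\alpha_k\in(1,3-\ell'/\kappa)$ modulo $4$.
We have $\Xi_k>0$ on $[0,\ell]$ exactly when $\alpha_k\in(-1,1-\ell/\kappa)$ modulo $4$.
Theorem~\ref{thm:loop} applies to all large $k$ for which $\alpha_k$ lies in a fixed compact subinterval of one of these intervals.
Letting the subintervals exhaust the intervals slowly enough as $k$ grows gives sets of the stated densities.
Dominated convergence gives the limits of $x_k$ and $J_k$.
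\end{proof}

For $T=1$ we have $J_{\max}=19/3$, and both densities are $0.470\ldots$.
The good interval for $\alpha_k$ is $(-1,0.881\ldots)$ and the worst is $(1,2.881\ldots)$.

The signs can be checked by hand in the formal limit $T=0$, where least squares is replaced by matching $N$ Taylor coefficients at $s=0$.
For $k=1,2,3$, the gains $\partial_xu_k(0,0)$ are then $-2$, $15$ and $-980/3$.
The phases $\alpha_k$ are about $0.16$, $1.38$ and $0.60$, so these signs already agree with~\eqref{eq:gain}.

\subsection{Sign-Changing Input Gain}

The convergence statements of \cite{majumdar,zhao} concern a subsequence, and Theorem~\ref{thm:density} leaves a good subsequence available.
To remove it, we use the fact that $u_k$ does not depend on $g$, while the closed-loop gain $g\,\partial_xu_k$ does.

\begin{thm}\label{thm:all}
Let $T=1$ and $g(t)=\prod_{j=1}^4\frac{a_j-t}{a_j+1}$.
For almost every $(a_1,\dots,a_4)\in(0,1)^4$,
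\[
\liminf_{k\to\infty}\,\max_{[0,1]}|x_k-x^*|>0\qquad\text{and}\qquad\liminf_{k\to\infty}J_k>0.
\]
\end{thm}

\begin{proof}
Since $|g|\le1$ on $[0,1]$, we have $\max|x_k-x^*|\le\sqrt{J_k}$, so it suffices to prove the first claim.
The difficulty is that a trajectory passing from a stable to an unstable interval may keep following the unstable branch, as a canard does \cite{canard}.
We exclude this for almost every location of the passage.

\emph{Step 1: the curve on which $u_k=u^*$.}
Fix an integer $m\ge2$, and let $D_k=\{s\in[0,\ell]:|\Xi_k(s)|\ge1/m\}$.
This is a union of at most two intervals.
On $D_k\times[-2B,2B]$, for large $k$, we have $|G_k|\ge c$ and $|\partial_\xi(\xi G_k)|\ge c$.
So $E_k(s,\cdot)$ has a unique zero $\zeta(s)$ there, and
\[
\zeta\,G_k(s,\zeta)=e^{-b_ks}R_k(s)/K_k.
\]
Implicit differentiation shows that $\zeta$, $\zeta'$ and $\zeta''$ are $o(1/K_k)$.
By Lemma~\ref{lem:phi}(i), away from the zeros $s_l$,
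\begin{equation}\label{eq:concave}
(\zeta'/\zeta)'=-\sum_l(s-s_l)^{-2}+O(1)\le-1.
\end{equation}
Let $Z_k$ consist of the endpoints of $D_k$, the points $s_l$, and the zeros of $\zeta'$.
By~\eqref{eq:concave}, it has $O(k^2)$ elements.

Put $\rho=k^{-4}$.
At a point of $D_k$ at distance at least $\rho$ from $Z_k$, Equation~\eqref{eq:concave} gives $|\zeta'/\zeta|\ge\rho$, and Lemma~\ref{lem:phi}(i) gives $|\zeta|\ge\varepsilon_k\rho^Ne^{-Ck^2}$.
Hence, for large $k$,
\begin{equation}\label{eq:slope}
|\zeta'|\ge2e^{-k^3}
\end{equation}
at every such point.
The $2\rho$-neighborhood of $Z_k$ has measure $O(k^{-2})$.
By the Borel--Cantelli lemma, almost every $a\in(0,1)$ has the following property: for each $m$, the distance from $\log(1+a)$ to $Z_k$ exceeds $2\rho$ for all large $k$.
We assume that $a_1<\dots<a_4$ all have this property.

\emph{Step 2: a passage from stability to instability.}
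Suppose that $\max|x_k-x^*|\to0$ along a subsequence.
We may assume that $\alpha_k$ converges modulo $4$ along it.
The limit of $\Xi_k$ has at most one zero in $[0,\ell]$.
So it does not vanish for $t$ in one of the intervals $[a_1,a_2]$ and $[a_3,a_4]$.
At the two ends of that interval, $g$ crosses zero in opposite directions.
Thus there are an endpoint $a$, an interval $I=[a-\delta,a+\delta]\subset(0,1)$ and an integer $m$ with the following properties for all large $k$ in the subsequence: $s\in D_k$ for $t\in I$, and $g\,\partial_\xi E_k$ has the sign of $t-a$ on $I$.

On $I$ we have $|g|\ge c|t-a|$ and $|\partial_\xi E_k|\ge cK_k$, and $u^*$ is bounded away from $\pm1$.
By~\eqref{eq:dev}, the function $y(t)=\xi(t)-\zeta(s)$ satisfies
\[
\dot y=\sgn\big((t-a)y\big)\,p(t)+q(t),\qquad p(t)\ge c_0|t-a|\min\{1,K_k|y|\},\qquad q=-\frac{\zeta'(s)}{1+t},
\]
with a fixed $c_0>0$.
Here $|q|\le1/K_k$ on $I$.
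By~\eqref{eq:slope}, after changing the signs of $y$ and $q$ if necessary, $q\ge e^{-k^3}$ on $[a-\rho,a+\rho]$.

\emph{Step 3: escape.}
If $t\le a-\rho/2$ and $|y|\ge1/K_k$, then $\frac d{dt}|y|\le-c_0(a-t)/2$.
Since $y(a-\delta)\to0$, it follows that $|y(a-\rho)|\le1/K_k$.

On $[a-\rho,a-\rho/2]$, as long as $y\le0$,
\begin{equation}\label{eq:push}
\dot y\ge\tfrac12c_0\rho K_k|y|+e^{-k^3}.
\end{equation}
So $y$ is nonnegative after a time $O(k^3/(\rho K_k))=o(\rho)$.
It stays nonnegative until $a+\rho$, because $\dot y=q>0$ wherever $y=0$.

On $[a+\rho/2,a+\rho]$, Inequality~\eqref{eq:push} holds again as long as $y\le1/K_k$.
So $y\ge1/K_k$ at some time in this interval.
From then until $a+\delta$, we have $\dot y\ge c_0(t-a)/2$.
Therefore $y(a+\delta)\ge c_0\delta^2/4-o(1)$.
This contradicts $\xi\to0$ and $\zeta\to0$.
\end{proof}

\section{Conclusion}

Exact relaxations, an invertible moment matrix and a very accurate fit along the optimal trajectory do not make the extracted feedback optimal.
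In the problems studied here, the fit creates a gain of size $e^{ck^2}$ whose sign is governed by an irrational rotation, so raising the degree can turn a nearly optimal controller into nearly the worst one.

Three matters are not settled here.
For the single integrator, Theorem~\ref{thm:loop} does not decide the degrees whose gain is stabilizing at first and destabilizing later; for $T=1$ these have density $0.029\ldots$.
When the extraction degree equals the relaxation order, we have treated only the solution given by the true moments.
Finally, the results do not cover the modified extractions of \cite{korda14,khattabi}, which constrain the polynomial to respect the input bounds on all of $X$.

\begin{thebibliography}{99}\small

\bibitem{vinter} R.~Vinter. Convex duality and nonlinear optimal control. \emph{SIAM J. Control Optim.}, 31:518--538, 1993.

\bibitem{lhpt} J.~B. Lasserre, D.~Henrion, C.~Prieur, and E.~Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. \emph{SIAM J. Control Optim.}, 47:1643--1666, 2008.

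\bibitem{majumdar} A.~Majumdar, R.~Vasudevan, M.~M. Tobenkin, and R.~Tedrake. Convex optimization of nonlinear feedback controllers via occupation measures. \emph{Int. J. Robotics Research}, 33:1209--1230, 2014. Technical report, arXiv:1305.7484.

\bibitem{zhao} P.~Zhao, S.~Mohan, and R.~Vasudevan. Control synthesis for nonlinear optimal control via convex relaxations. arXiv:1610.00394, 2016.

\bibitem{han} W.~Han and R.~Tedrake. Controller synthesis for discrete-time polynomial systems via occupation measures. arXiv:1803.09022, 2018.

\bibitem{pde} M.~Korda, D.~Henrion, and J.~B. Lasserre. Moments and convex optimization for analysis and control of nonlinear partial differential equations. arXiv:1804.07565, 2018.

\bibitem{korda14} M.~Korda, D.~Henrion, and C.~N. Jones. Controller design and region of attraction estimation for nonlinear dynamical systems. arXiv:1310.2213, 2013.

\bibitem{khattabi} O.~Khattabi, M.~Tacchi-B\'enard, and S.~Olaru. Convex computation of cost bounds for data-driven nonlinear optimal control. arXiv:2611.32747, 2026.

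\bibitem{korda16} M.~Korda, D.~Henrion, and C.~N. Jones. Controller design and value function approximation for nonlinear dynamical systems. \emph{Automatica}, 67:54--66, 2016.

\bibitem{jones} M.~Jones and M.~M. Peet. Polynomial approximation of value functions and nonlinear controller design with performance bounds. arXiv:2010.06828, 2020.

\bibitem{tu} S.~Tu, A.~Robey, T.~Zhang, and N.~Matni. On the sample complexity of stability constrained imitation learning. arXiv:2102.09161, 2021.

\bibitem{simchowitz} M.~Simchowitz, D.~Pfrommer, and A.~Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.

\bibitem{wielonsky} F.~Wielonsky. Asymptotics of diagonal Hermite--Pad\'e approximants to $e^z$. \emph{J. Approx. Theory}, 90:283--298, 1997.

\bibitem{bsw} L.~Baratchart, E.~B. Saff, and F.~Wielonsky. Rational interpolation of the exponential function. \emph{Canad. J. Math.}, 47:1121--1147, 1995.

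\bibitem{coman} D.~Coman and E.~A. Poletsky. Bernstein--Walsh inequalities and the exponential curve in $\C^2$. \emph{Proc. Amer. Math. Soc.}, 131:879--887, 2003.

\bibitem{hc} Harish-Chandra. Differential operators on a semisimple Lie algebra. \emph{Amer. J. Math.}, 79:87--120, 1957.

\bibitem{iz} C.~Itzykson and J.-B. Zuber. The planar approximation II. \emph{J. Math. Phys.}, 21:411--421, 1980.

\bibitem{canard} E.~Beno\^{\i}t, J.-L. Callot, F.~Diener, and M.~Diener. Chasse au canard. \emph{Collect. Math.}, 32:37--119, 1981.

\end{thebibliography}
\end{document}
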